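\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\T}{{\mathsf T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\erf}{erf}

\begin{document}
\title{A square-root law for sub-extensive sets\\ of measurements in random linear estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal of bounded power in dimension $N$ is observed through $M$ random linear measurements with Gaussian noise. How many more can be added without noticeable effect? The sub-extensive interpolation of Barbier and Macris rests on the fact that $M^u$ of them, $u<1/20$, leave the minimum mean-square error (MMSE) asymptotically unchanged, for a discrete product prior and almost every strength of a perturbation. We prove that $k$ further measurements lower the MMSE by $O(k/\sqrt M)$. This holds for Gaussian and for $\pm1$ matrices, for every $N$ and every prior of bounded power, and without perturbation. Non-product priors attain this order at every measurement rate, so $1/2$ is the exact exponent for a bound that is uniform in the prior.

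For Gaussian matrices more is true: $o(\sqrt M)$ further measurements can be simulated in total variation from the first $M$. We compute the limiting Le Cam deficiency for $k\sim x\sqrt M$ when $M/N\to0$. This stronger property is not universal. For $\pm1$ matrices at small measurement rate and large signal-to-noise ratio (snr), the exponent at which simulation becomes impossible is of order $1/\mathrm{snr}$.
\end{abstract}

\section{Introduction}
Random linear estimation (RLE) is the common model behind compressed sensing, code division multiple access and sparse superposition codes. For Gaussian matrices and i.i.d.\ signals its mutual information is given by the replica formula of Tanaka \cite{Tanaka}, now a theorem \cite{RP,BMDK,BKMMZ}. One ingredient of this theory is an I-MMSE relation for the derivative with respect to the measurement rate. Barbier and Macris \cite{BM} derive it by gradually switching on $M^u$ extra measurements. Their computation closes because the MMSE stays constant along the way, which they show for $u<1/20$ and almost every snr $h$ of a side channel.

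For typical parameters the exponent is not an issue. The MMSE is bounded and monotone in $M$, so $o(M)$ extra measurements are harmless for most $M$. For i.i.d.\ signals the replica formula shows that they are harmless away from phase transitions. These arguments say nothing at a transition. Neither do the estimates of \cite{RP}, which are integrated over the measurement rate, nor the later concentration bounds of \cite{BKMMZ,Barbier}, which are averaged over a perturbation.

This note determines how large the extra set can be if \emph{no} parameter value and \emph{no} prior of bounded power is excluded. For the MMSE the answer is $o(\sqrt M)$, for both Gaussian and $\pm1$ matrices. As a by-product, the overlap concentrates under the posterior at all parameter values, without a side channel. We then ask when the extra set is negligible for all bounded losses at once, that is, when it can be simulated. Here the two ensembles part ways. The Gaussian exponent is still $1/2$, while at small measurement rate the $\pm1$ exponent tends to zero as the snr grows.

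Several earlier ideas enter. The information in additional observations was studied by Le Cam \cite{LeCam} and Mammen \cite{Mammen}, and recently, as sample amplification, by Axelrod et al.\ \cite{AGSV,AGHSV}. The closest work is \cite{AGHSV}, which has two methods. Sufficiency turns $M$ samples of an $N$-dimensional Gaussian law into $M+\Theta(M/\sqrt N)$ if the mean is unknown, and into $M+\Theta(M/N)$ if the covariance is unknown. Shuffling fake samples among true ones requires a finite $\chi^2$ divergence. In RLE it yields order $\sqrt M$ for snr below one, but above one the divergence of an uninformed fake Gaussian measurement is infinite. Our Gaussian construction is in the spirit of the first method. It uses a random rotation, a device also found in average-case reductions \cite{BB}.

Square-root lower bounds on transition windows go back to \cite{CCFS,Wilson}. These use the fluctuating number of favorable local variables, whereas here the number of measurements is fixed. Our obstruction for $\pm1$ matrices combines a robust form of Odlyzko's observation on sign vectors in a random span \cite{Odlyzko}, an estimate in the style of \cite{FKN}, and the maximum test for sparse mixtures \cite{CJJ}. The examples are random codes, analyzed with classical bounds \cite{PPV}.

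\section{Random linear estimation: Setting and results}
\subsection{Gaussian and binary random linear estimation}
We use the scaling of \cite{BM}. The signal $s\in\mathbb R^N$ has $L$ sections, and the measurements are
\begin{equation}\label{model}
y_\mu=\phi_\mu\cdot s+\sqrt\Delta\,z_\mu,\qquad \mu=1,2,\dots,
\end{equation}
with i.i.d.\ $z_\mu\sim\cN(0,1)$. The rows $\phi_\mu$ of the known matrix $\Phi$ have i.i.d.\ entries. These are $\cN(0,1/L)$ in the \emph{Gaussian ensemble} and uniform on $\{\pm1/\sqrt L\}$ in the \emph{binary ensemble}. Our only assumption on the signal is
\[
s\in\cB:=\{s:\|s\|^2\le\rho L\},\qquad\text{and we call }\lambda:=\rho/\Delta>0\text{ the snr.}
\]
The discrete priors of \cite{BM}, with sections of size $B$, satisfy it with $\rho=Bs_{\max}^2$.

Let $p_s$ be the law of one observation $(\phi_\mu,y_\mu)$, and let $\cD_M$ denote the first $M$ observations. For a random signal $S$ the MMSE per section is
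\[
E_M:=L^{-1}\,\EE\|S-\EE[S\,|\,\cD_M]\|^2 .
\]
Below, $C$ and $c$ are positive constants that may change from line to line. They are absolute unless stated otherwise.

\subsection{Variation of the MMSE}
\begin{theorem}[Square-root law]\label{thm:mmse}
For every $N$, every prior on $\cB$, every $M\ge4$ and every $k\ge1$,
\begin{equation}\label{law}
0\le E_M-E_{M+k}\le A(\lambda)\,\rho\,\frac{k}{\sqrt M},
\end{equation}
where $A(\lambda)=3(1+\lambda)$ in the Gaussian ensemble and $A(\lambda)=Ce^{41\lambda}$ in the binary ensemble.
\end{theorem}

\begin{remark}
The bound survives any side information that is independent of the observations given $S$, since conditioning on it only changes the prior. The interpolated model of \cite{BM} has a side channel of snr $h$ and $M^u$ extra measurements of noise variance $\Delta/t$. Its MMSE $E_{t,h}$ is non-increasing in $t$, so
\[
0\le E_{0,h}-E_{t,h}\le A(\lambda)\rho M^{u-1/2}\qquad\text{for all }t\in[0,1]\text{ and all }h\ge0 .
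\]
Their MMSE variation lemma thus holds for all $u<1/2$, with no exceptional $h$.
\end{remark}

\begin{theorem}[Optimality]\label{thm:sharp}
$i)$ Fix $\alpha,\rho,\Delta>0$ and either ensemble. There are $x,c>0$, depending on these parameters, such that for all large $N$ some finitely supported prior on $\cB$ satisfies
\[
E_M-E_{M+\lceil x\sqrt M\rceil}\ge c\qquad\text{at }M=\lfloor\alpha N\rfloor .
\]
$ii)$ In the binary ensemble let $\lambda\ge13$. For all large $M$ there are a dimension $N$, exponential in $M$, and a prior on $\cB$ with $E_M-E_{M+k}\ge\rho/2$ for $k=\lceil Ce^{-\lambda/4}\sqrt M\rceil$.
\end{theorem}

\begin{remark}
By $i)$ the order $k/\sqrt M$ in \eqref{law} is optimal. By $ii)$ the best $A(\lambda)$ is $e^{\Theta(\lambda)}$ for binary matrices as $\lambda\to\infty$, although it is $O(\lambda)$ for Gaussian ones. The priors in both examples are codebooks. We make no optimality claim within the smaller class of product priors with a fixed section size.
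\end{remark}

\begin{corollary}[Decoupling without perturbation]
In the setting of Theorem \ref{thm:mmse}, the posterior covariance $\Sigma$ of $S$ given $\cD_M$ satisfies
\[
L^{-2}\,\EE\tr\Sigma^2\le(\Delta+3\rho)A(\lambda)\rho/\sqrt M .
\]
Consequently, for two independent posterior samples $X,X'$, the expected posterior variance of the overlap $X\cdot X'/L$ is $O(M^{-1/4})$, uniformly in $N$ and in the prior.
\end{corollary}
\begin{IEEEproof}
Let $m$ be the posterior mean and $(\phi,y)$ a new observation. Given $\cD_M$ and $\phi$, the estimator $m+a\Sigma\phi\,(y-\phi\cdot m)$ improves on the squared error of $m$ by $\|\Sigma\phi\|^2\big(2a-a^2(\Delta+\phi^\T\Sigma\phi)\big)$. In both ensembles $\EE(\phi^\T H\phi)^2\le3(\tr H/L)^2$ for $H\succeq0$. Average over $\phi$, use Cauchy--Schwarz and $\tr\Sigma\le\rho L$, and take $a=1/(\Delta+3\rho)$. This gives $E_M-E_{M+1}\ge aL^{-2}\EE\tr\Sigma^2$, and \eqref{law} applies. Finally, the posterior variance of $X\cdot X'$ is $\tr\Sigma^2+2m^\T\Sigma m\le\tr\Sigma^2+2\rho L(\tr\Sigma^2)^{1/2}$.
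\end{IEEEproof}

\subsection{Simulation of measurements}
The Le Cam deficiency of $M$ measurements with respect to $M+k$ is
\[
\delta_{M,k}:=\inf_{\sK}\ \sup_{s\in\cB}\ \TV\big(p_s^{\otimes M}\sK,\ p_s^{\otimes(M+k)}\big).
\]
Here $\TV\in[0,1]$ is the total variation distance, and $\sK$ ranges over Markov kernels that turn $M$ observations into $M+k$. The kernel may alter the matrix, but it does not know $s$. For any prior on $\cB$ and any loss in $[0,1]$, the extra measurements lower the Bayes risk by at most $\delta_{M,k}$. In all limits below, $\lambda$ is fixed and $M\to\infty$.

\begin{theorem}[Gaussian deficiency]\label{thm:gauss}
In the Gaussian ensemble, for all $N$, $M\ge4$ and $k\ge1$,
\begin{equation}\label{finite}
\delta_{M,k}\le\frac{(1+\lambda)\,k}{\sqrt{\pi M}} .
\end{equation}
If $k/\sqrt M\to x\in(0,\infty)$, then for any sequence of dimensions $N$,
\begin{equation}\label{exact}
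\limsup\delta_{M,k}\le\erf\Big(\frac{x(1+\lambda)}{4}\sqrt{\frac{\lambda}{2+\lambda}}\Big).
\end{equation}
If moreover $M/N\to0$, then $\delta_{M,k}$ converges to the right side of \eqref{exact}.
\end{theorem}

Thus \eqref{exact} is the best bound that does not depend on the dimension. By a diagonal argument it is also approached at fixed measurement rate $\alpha=M/N$ when $\alpha\to0$.

\begin{theorem}[Binary deficiency]\label{thm:bin}
There are absolute constants $\alpha_0,C_0>0$ such that the following holds in the binary ensemble, for $k=\lceil M^u\rceil$ with $0<u<1$.

$i)$ If $u<\min\{1/2,\,1/(1+\lambda)\}$, then $\delta_{M,k}\to0$ uniformly in $N$.

$ii)$ If $u>C_0/\lambda$ and $M\le\alpha_0N$, then $\delta_{M,k}\to1$.
\end{theorem}

Suppose that $M\le\alpha_0N$ and $C_0/\lambda<u<1/2$. Then $M^u$ binary measurements cannot move the MMSE of any prior on $\cB$, and yet every attempt to simulate them can be detected by someone who knows the signal.

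\section{Padding and garbling: the upper bounds}
This section proves Theorem \ref{thm:mmse}, the bounds \eqref{finite} and \eqref{exact}, and Theorem \ref{thm:bin} $i)$. The lemmas stated here and in sec.~\ref{sec:lower} are proved in sec.~\ref{sec:lemmas}.

\subsection{Preliminaries}
After rescaling $\Phi$, $s$ and $y$ we may assume from now on that $L=N$, $\Delta=1$ and $\rho=\lambda$. We put $n:=M+k$ and write $\zeta$ for a standard normal variable. A data set drawn from \eqref{model} is called \emph{genuine}. Three standard facts are used repeatedly.

\subsubsection{Fact 1} A $j\times N$ matrix from either ensemble satisfies $\|\Phi\Phi^\T-I\|\le C(\sqrt{j/N}+j/N)$ with probability at least $1-2e^{-j}$ \cite[Thm.~4.6.1]{Vershynin}.

\subsubsection{Fact 2} If $G$ is a centered Gaussian vector and $\mathcal C$ is a symmetric convex set, then $\PP(G+a\in\mathcal C)\le\PP(G\in\mathcal C)$ for every $a$ \cite{Anderson}.

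\subsubsection{Fact 3} If $\EE e^{tH}\le e^{vt^2/2}$ for all real $t$, then $\EE e^{aH^2}=\EE e^{\sqrt{2a}\,\zeta H}\le(1-2av)^{-1/2}$ for $0\le a<1/(2v)$.

\subsection{The padded and rotated model}
Given $M$ Gaussian observations and a number $a>0$, draw $k$ fresh Gaussian rows $\Psi$ and an independent Haar orthogonal $n\times n$ matrix $R$. Output
\begin{equation}\label{pad}
\Phi'=R\begin{pmatrix}\Phi\\ \Psi\end{pmatrix},\qquad y'=R\begin{pmatrix}a\,y\\ 0\end{pmatrix}.
\end{equation}
The $k$ zeros are plainly wrong as measurements, but the rotation spreads the error over all rows. Only three numbers keep a trace of it.

\begin{lemma}[Reduction to three statistics]\label{lem:three}
Let $\ell=\|s\|^2/N$. The total variation distance between the law of \eqref{pad} and $p_s^{\otimes n}$ is at most the distance between the laws of
\begin{equation}\label{triples}
\big(aU,\ \zeta-\sqrt\ell\,(a-1)U,\ V+(1+\ell)V'\big)\qquad\text{and}\qquad\big(U',\ \zeta,\ V+V'\big),
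\end{equation}
where $U\sim\chi_M$, $U'\sim\chi_n$, $V\sim\chi^2_{M-1}$, $V'\sim\chi^2_k$ and $\zeta$ are independent.
\end{lemma}

\begin{IEEEproof}[Proof of \eqref{finite} and of Theorem \ref{thm:mmse} for Gaussian matrices]
Take $a=1$, so that both triples have independent coordinates. For $j\ge3$ the $\chi^2_j$ density is unimodal, and by Stirling's bound it is at most $(4\pi(j-2))^{-1/2}$. A shift by $b\ge0$ therefore moves it by at most $b(4\pi(j-2))^{-1/2}$ in total variation. The squares of the first coordinates differ by an independent $\chi^2_k$ shift, and the third coordinates differ by the shift $\ell V'$. Hence the distance is at most $(1+\ell)k/\sqrt{4\pi(M-3)}$. Since $M-3\ge M/4$, this gives \eqref{finite}.

Now apply the MMSE estimator for $n$ observations to \eqref{pad}. It takes values in $\cB$, so its loss per section lies in $[0,4\rho]$. Thus $E_M\le E_n+4\rho(1+\lambda)k/\sqrt{\pi M}$.
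\end{IEEEproof}

\begin{IEEEproof}[Proof of \eqref{exact}]
Take $a=1+\kappa k/M$ with $\kappa=1/(2+\lambda)$. By compactness it suffices to consider signals along which $\ell$ converges in $[0,\lambda]$. Standardize both triples by the map
\[
(t_1,t_2,t_3)\mapsto\big(\sqrt2(t_1-\sqrt n),\ t_2,\ (t_3-n)/\sqrt{2M}\big).
\]
Standardized $\chi$ and $\chi^2$ laws converge to $\cN(0,1)$ in total variation, by Stirling's formula and Scheff\'e's lemma. So the second triple converges in total variation to $\cN(0,I_3)$. Given $V'$, the first triple is an affine image of the standardized $(U,\zeta,V)$. The linear part tends to the identity, and the translation tends in probability to
\[
x\,\big(\sqrt2(\kappa-\tfrac12),\ -\sqrt\ell\,\kappa,\ \ell/\sqrt2\big).
\]
The first triple therefore converges in total variation to the normal law with this mean and covariance $I_3$. The length of the mean increases with $\ell$. At $\ell=\lambda$ it equals $xc_\lambda$, where
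\begin{equation}\label{clambda}
c_\lambda^2:=\frac{\lambda}{2(2+\lambda)}+\frac{\lambda^2}{2}=\frac{\lambda(1+\lambda)^2}{2(2+\lambda)} .
\end{equation}
The limiting distance is thus at most $\erf(xc_\lambda/\sqrt8)$, which is \eqref{exact}.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:mmse} for binary matrices}
Binary rows cannot be rotated, and Theorem \ref{thm:bin} shows that no other simulation can take the place of \eqref{pad} in general. We instead garble a single observation. The garbling is mild enough to be hidden by the other $M$ observations, and strong enough to control the variance of any function of the observation.

\begin{lemma}[Garbling]\label{lem:garble}
In the binary ensemble there is a Markov kernel $\sK$ on single observations, not depending on $s$, with the following properties. For every $s\in\cB$ we have $\chi^2(p_s\sK\,\|\,p_s)\le1$, and for every bounded vector-valued $f$,
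\[
\Var_{p_s}f\le12\,e^{40\lambda}\,\EE\|f(O)-f(O')\|^2,\qquad O\sim p_s,\quad O'\sim\sK(O,\cdot).
\]
Here $\Var f$ stands for $\EE\|f-\EE f\|^2$.
\end{lemma}

Let $O$ be observation number $M+1$ and $O'$ its garbling. Put $\bar S=S/\sqrt N$ and $f(o)=\EE[\bar S\,|\,\cD_M,O=o]$, defined for every $o$ by Bayes' formula. Given $(\cD_M,O)$, the variable $O'$ is independent of $S$. Hence
\[
\EE\|f(O)-f(O')\|^2=\EE\|\bar S-f(O')\|^2-\EE\|\bar S-f(O)\|^2=\EE\int r_S\,d(p_S\sK-p_S),
\]
where $r_s(o):=\EE[\|\bar S-f(o)\|^2\,|\,S=s]$.

Given $S=s$, the loss $\|\bar S-f(O)\|^2\in[0,4\lambda]$ is a symmetric function of $M+1$ i.i.d.\ observations. Its centered conditional expectations given single observations are orthogonal. Bessel's inequality then gives $(M+1)\Var_{p_s}r_s\le4\lambda^2$. By Cauchy--Schwarz and the $\chi^2$ bound, the last display is at most $2\lambda/\sqrt M$. The second property of $\sK$, applied for each $(S,\cD_M)$, yields
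\begin{equation}\label{within}
\EE\Var_{p_S}f\le24\,\lambda\,e^{40\lambda}/\sqrt M .
\end{equation}

It remains to compare different signals. Two unit-variance normal laws whose means differ by $w$ share a mass $\PP(|\zeta|\ge|w|/2)$, which is convex and decreasing in $|w|$. For $s,s'\in\cB$ we have $\EE|\phi\cdot(s-s')|\le2\sqrt\lambda$. So the measure $\min(p_s,p_{s'})$ has mass at least $\omega:=\PP(|\zeta|\ge\sqrt\lambda)\ge ce^{-\lambda}$. Integrating the triangle inequality against this measure gives
\[
\omega\,\|\EE_{p_s}f-\EE_{p_{s'}}f\|^2\le2\Var_{p_s}f+2\Var_{p_{s'}}f .
\]
Given $\cD_M$, the law of $O$ is the posterior mixture of the $p_s$. Take $s,s'$ to be independent posterior samples and use the law of total variance:
\[
E_M-E_{M+1}=\EE\Var\big(f(O)\,|\,\cD_M\big)\le(1+2/\omega)\,\EE\Var_{p_S}f .
\]
With \eqref{within} this proves \eqref{law} for $k=1$. Summing gives the general case.

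\subsection{Proof of Theorem \ref{thm:bin} $i)$}
We use the shuffling method of \cite{AGHSV}, with a lower moment in place of the second. Choose $\gamma\in(1,2]$ with $1-1/\gamma>u$ and $(\gamma-1)\lambda<1$. Then choose $\eta>0$ with $(\gamma-1)(1+\eta)\lambda<1$, and $\sigma>0$ with $\gamma/\sigma^2>(\gamma-1)(1+1/\eta)$.

A fake observation consists of a fresh row and an independent $y\sim\cN(0,\sigma^2)$. Let $g$ be its density with respect to $p_s$. From $(y-w)^2\le(1+\eta)w^2+(1+1/\eta)y^2$ we get
\[
\EE_{p_s}g^\gamma\le C'\,\EE\exp\big((\gamma-1)(1+\eta)(\phi\cdot s)^2/2\big)\le C'' .
\]
The last step is Fact 3 with $v=\lambda$, and $C',C''$ depend only on $\lambda$ and $u$.

Insert one fake observation at a uniform position among $j$ genuine ones. The result has density $(j+1)^{-1}\sum_\mu g(o_\mu)$ with respect to $p_s^{\otimes(j+1)}$. Independent centered variables satisfy $\EE|\sum_\mu X_\mu|^\gamma\le2\sum_\mu\EE|X_\mu|^\gamma$ \cite{vBE}. So the error in total variation is $O(j^{1/\gamma-1})$. After $k$ insertions it is $O(kM^{1/\gamma-1})$, which tends to zero.

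\section{Tests and examples: the lower bounds}\label{sec:lower}
We bound the deficiency from below by tests that see the signal. Draw a random signal $S$ and fix an event defined in terms of $S$ and a data set with $n$ rows. Suppose that, for every kernel, its probability under genuine data exceeds its probability under simulated data by at least $d$. Then
\begin{equation}\label{test}
\delta_{M,k}\ge d-\PP(S\notin\cB).
\end{equation}

\subsection{End of the proof of Theorem \ref{thm:gauss}}
\begin{lemma}[Optimal test]\label{lem:test}
In the Gaussian ensemble let $S\sim\cN(0,\lambda I_N)$, $M/N\to0$ and $k/\sqrt M\to x\in(0,\infty)$. There is a statistic $\Lambda(S,\cD')\in(-\infty,\infty]$, defined for data sets $\cD'$ with $n$ rows, with two properties. If $\cD'$ is genuine, $\Lambda$ converges in law to $\cN(0,1)$. If $\cD'$ is produced from $\cD_M$ by any sequence of kernels, then for every real $t$,
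\[
\limsup\PP(\Lambda\le t)\le\PP(\zeta+xc_\lambda\le t).
\]
\end{lemma}

Apply the lemma with some $\lambda'<\lambda$ in place of $\lambda$, so that $\PP(S\notin\cB)\to0$. The event $\{\Lambda\le xc_{\lambda'}/2\}$ and \eqref{test} give $\liminf\delta_{M,k}\ge\erf(xc_{\lambda'}/\sqrt8)$. Letting $\lambda'\uparrow\lambda$ completes the proof.

\subsection{Proof of Theorem \ref{thm:bin} $ii)$}
The next lemma says that a binary simulation cannot spread its error evenly. Let $P$ be the orthogonal projection on the row space of $\Phi$.

\begin{lemma}[Rigidity of sign matrices]\label{lem:rigid}
There are absolute constants $\alpha_0,\beta>0$ such that, if $M\le\alpha_0N$, a binary $M\times N$ matrix $\Phi$ has the following property with probability tending to one. For every $k$, every matrix $\Phi'\in\{\pm1/\sqrt N\}^{(M+k)\times N}$ with $\|\Phi'\Phi'^\T-I\|\le1/2$ has at least $k$ rows $v$ with $\|v-Pv\|^2\ge\beta$.
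\end{lemma}

Let $S=\sqrt{\lambda/2}\,\theta$ with $\theta\sim\cN(0,I_N)$, so that $\PP(S\notin\cB)\to0$. Accept $(\Phi',y')$ when $\Phi'$ has entries $\pm1/\sqrt N$,
\[
\|\Phi'\Phi'^\T-I\|\le1/2,\qquad\text{and}\qquad\|y'-\Phi'S\|_\infty\le\sqrt{2\ln n}.
\]
After decreasing $\alpha_0$ if necessary, Fact 1 and a union bound show that genuine data are accepted with probability tending to one.

For simulated data, condition on $\cD_M$, on the output $(\Phi',y')$ and on $P\theta$. The vector $(I-P)\theta$ is still standard Gaussian on the kernel of $\Phi$. We may assume that $\Phi$ has the property of Lemma \ref{lem:rigid} and that $\Phi'$ passes the conditions on the matrix. For the $k$ rows given by the lemma put $G_\mu=\phi'_\mu\cdot(I-P)\theta$. By Fact 2, the conditional probability of acceptance is at most
\begin{equation}\label{maxG}
\PP\Big(\max_\mu|G_\mu|\le2\sqrt{(\ln n)/\lambda}\Big).
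\end{equation}

The covariance matrix of $G$ has diagonal entries in $[\beta,1]$ and norm at most $3/2$. Each of its rows therefore has at most $9/\beta^2$ entries larger than $\beta/2$. A greedy choice yields at least $k\beta^2/9$ indices with $\EE(G_\mu-G_\nu)^2\ge\beta$ for all distinct pairs. Sudakov's inequality \cite{BLM} states that $j$ centered jointly Gaussian variables at mutual $L^2$ distance at least $d$ have expected maximum at least $cd\sqrt{\ln j}$. The maximum has variance at most one, by the Gaussian Poincar\'e inequality. Hence $\max_\mu G_\mu\ge c_1\sqrt{u\ln M}$ with probability tending to one, for an absolute $c_1>0$. So \eqref{maxG} tends to zero, uniformly in the kernel, when $u>4/(c_1^2\lambda)$. We conclude by \eqref{test}.

\subsection{Proof of Theorem \ref{thm:sharp}}
Let $S$ be a uniform choice among $W$ codewords. Given a reference density $q$, define the information density $\imath_j(s)=\ln[p(y|s,\Phi)/q(y|\Phi)]$ of the first $j$ measurements. For any $t$, any decoder that uses $\cD_M$ finds the index of $S$ with probability at most
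\begin{equation}\label{converse}
\PP\big(\imath_M(S)>\ln W-t\big)+e^{-t}.
\end{equation}
Indeed, outside the event in \eqref{converse} we have $p(y|S,\Phi)/W\le e^{-t}q(y|\Phi)$, and we sum this over the decoding regions.

Conversely, consider the decoder that uses $\cD_n$ and returns the first codeword with $\imath_n>\ln W+t$. Suppose that $\EE e^{\imath_n(s')}\le2$ for each wrong codeword $s'$. By Markov's inequality the decoder errs with probability at most
\begin{equation}\label{achieve}
\PP\big(\imath_n(S)\le\ln W+t\big)+2e^{-t}.
\end{equation}
In both examples we specify numbers $I_j$ and take $W=\lceil e^{(I_M+I_n)/2}\rceil$ and $t=(I_n-I_M)/4$.

\emph{Part $i)$.} Here constants may depend on $\alpha$ and $\lambda$, but not on $x$. Let $k=\lceil x\sqrt M\rceil$, $v=\lambda/2$, $\pi=\cN(0,vI_N)$ and $q=\cN(0,I+v\Phi\Phi^\T)$. For $S\sim\pi$,
\[
2\,\imath_j(S)=\ln\det(I+v\Phi\Phi^\T)+y^\T(I+v\Phi\Phi^\T)^{-1}y-\|z\|^2,
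\]
and each of the two quadratic forms has the $\chi^2_j$ law. Let $I_j=\EE\,\imath_j(S)$. A new row $\phi$ raises the log-determinant by $\ln(1+v\phi^\T(I+v\Phi^\T\Phi)^{-1}\phi)$. This increment lies in $[0,v\|\phi\|^2]$, and by Fact 1 its mean is at least $c$ for $M\le j\le2M$. So $I_n-I_M\ge ck$ and $\ln W\le CN$. The Efron--Stein inequality gives $\Var\imath_j(S)\le CM$ for $j\le n$. By Chebyshev's inequality, the two probabilities in \eqref{converse} and \eqref{achieve} are at most $C/x^2$ for large $N$.

Now draw the codewords independently from $\pi$ conditioned on $\cB$. This law is at most $2\pi$, and it is within $o(1)$ of $\pi$ in total variation. Since $\int e^{\imath_n}d\pi=1$, the bound \eqref{achieve} applies on average over the codebook. It gives $\EE E_n\le4\lambda C/x^2+o(1)$.

A ball of radius $d\sqrt N$ has $\pi$-measure at most $(ed^2/v)^{N/2}$. For a small constant $d$, with probability tending to one no other codeword lies within $d\sqrt N$ of $S$. If $X$ is a posterior sample, then $E_M=\EE\|S-X\|^2/(2N)$. Applying \eqref{converse} to the decoder that samples an index from the posterior, we get
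\[
\EE E_M\ge\tfrac12d^2\big(1-C/x^2-o(1)\big).
\]
For large $x$ the average of $E_M-E_n$ is at least $d^2/4$, and some codebook attains this value.

\emph{Part $ii)$.} Take $N=W$, and let the codewords be the $N$ coordinate vectors multiplied by $\sqrt{\lambda N}$. The columns of $\Phi$ then form a random binary code for the Gaussian channel of snr $\lambda$. Let $q$ be the product of the output laws of this channel under uniform inputs. Then $\EE e^{\imath_n(s')}=1$ for each wrong codeword, and $\imath_j(S)$ is a sum of $j$ independent copies of
\[
\ln2-\ln(1+w),\qquad w=e^{-2\lambda-2\sqrt\lambda\,\zeta}.
\]
Its mean $I_j$ does not depend on $N$. From $\ln(1+w)\le4w^{1/4}$ we get $\EE\ln^2(1+w)\le16e^{-\lambda/2}$. So $\Var\imath_j(S)\le16je^{-\lambda/2}$, and $I_n-I_M\ge k/2$ when $\lambda\ge13$.

With $k=\lceil xe^{-\lambda/4}\sqrt M\rceil$, both \eqref{converse} and \eqref{achieve} are at most $C/x^2+o(1)$, with $C$ absolute. Distinct codewords are at squared distance $2\lambda N$. Hence $E_M\ge\lambda(1-C/x^2-o(1))$ and $E_n\le2\lambda(C/x^2+o(1))$. A large absolute $x$ gives the claim.

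\section{Proofs of Lemmas \ref{lem:three}, \ref{lem:garble}, \ref{lem:test} and \ref{lem:rigid}}\label{sec:lemmas}
\subsection{Proof of Lemma \ref{lem:three}}
Write $s=\sqrt{\ell N}\,e$ with $\|e\|=1$. A data set is in one-to-one correspondence with
\[
\Phi_\perp=\Phi(I-ee^\T),\qquad v=\frac{y}{\sqrt{1+\ell}},\qquad \xi=\sqrt{(1+\ell)N}\,\Phi e-\sqrt\ell\,v .
\]
For genuine data these three objects are independent, and $v,\xi$ are standard Gaussian vectors. Padding, before the rotation, replaces $v$ and $\xi$ by
\[
v'=(av,\,0),\qquad \xi'=\big(\xi-\sqrt\ell(a-1)v,\ \sqrt{1+\ell}\,g\big),\qquad g=\sqrt N\,\Psi e\sim\cN(0,I_k).
\]
The padded $\Phi_\perp$ has the genuine law for $n$ rows. This law is invariant under left rotations. After the rotation, the padded $\Phi_\perp$ therefore keeps this law and is independent of $(Rv',R\xi')$.

The pair $(Rv',R\xi')$ and its genuine counterpart are both invariant under a common rotation. So they have the same conditional law given their Gram matrix. The Gram matrix of a pair $(v,\xi)$ is determined by three numbers: $\|v\|$, the component of $\xi$ along $v$, and the squared norm of the rest of $\xi$. For the two pairs these numbers have the laws in \eqref{triples}.

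\subsection{Proof of Lemma \ref{lem:garble}}
Put $\epsilon=e^{-16\lambda}/2$, $r=1-\epsilon$, $\sigma_0^2=1-r^2$ and $\sigma_1^2=\sigma_0^2+1/4$. The kernel $\sK$ obtains $\phi'$ by flipping each entry of $\phi$ independently with probability $\epsilon/2$, and it sets $y'=ry+\sigma_1\zeta$. Define
\[
H:=\phi'\cdot s-r\,\phi\cdot s=\sum_i\phi_is_i(\epsilon-2B_i),
\]
where the $B_i$ are the flip indicators. For $B\sim\mathrm{Bernoulli}(p)$ with $p<1/2$, the Kearns--Saul inequality \cite{KS} reads
\[
\ln\EE e^{t(B-p)}\le\frac{(1-2p)\,t^2}{4\ln((1-p)/p)} .
\]
So for every $\phi$, the conditional law of $H$ satisfies Fact 3 with $v=2\lambda/\ln(1/\epsilon)\le1/8$.

Under $p_s\sK$ the row $\phi'$ is uniform. Given $(\phi,\phi')$, the residual $y'-\phi'\cdot s=rz+\sigma_1\zeta-H$ has law $\cN(-H,5/4)$. Convexity of $\chi^2$ and a Gaussian integral give
\[
1+\chi^2(p_s\sK\,\|\,p_s)\le\sqrt{16/15}\ \EE e^{4H^2/3}\le\sqrt{8/5}<2 .
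\]

For the second property we compare $\sK$ with a kernel $\sK_s$ that knows $s$. It draws $\phi'$ in the same way and sets $y'=ry+H+\sigma_0\zeta$, that is, $z'=rz+\sigma_0\zeta$. In the coordinates $(\phi,z)$, it is the product of the noise operator on the cube and the Ornstein--Uhlenbeck operator, both with correlation $r$. It thus contracts centered functions in $L^2(p_s)$ by the factor $r$, and
\begin{equation}\label{gap}
\epsilon^2\Var_{p_s}f\le\EE_{p_s}\|f-\sK_sf\|^2 .
\end{equation}
The density $g$ of $\sK_s(o,\cdot)$ with respect to $\sK(o,\cdot)$ is the ratio of the $\cN(H,\sigma_0^2)$ and $\cN(0,\sigma_1^2)$ densities at $y'-ry$. It is at most $(\sigma_1/\sigma_0)e^{2H^2}$. By Fact 3, for every $o$,
\[
\int g^2\,d\sK(o,\cdot)=\int g\,d\sK_s(o,\cdot)\le\sqrt2\,\sigma_1/\sigma_0\le2/\sqrt\epsilon .
\]
Cauchy--Schwarz now gives $\|f(o)-\sK_sf(o)\|^2\le2\epsilon^{-1/2}\int\|f(o)-f(o')\|^2\,\sK(o,do')$. We insert this in \eqref{gap} and note that $2\epsilon^{-5/2}\le12e^{40\lambda}$.

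\subsection{Proof of Lemma \ref{lem:test}}
Write $S=\sqrt\lambda\,\theta$ and $b=1/(1+\lambda)$. To any data set we associate $\Sigma=(I+\lambda\Phi^\T\Phi)^{-1}$, $m=\sqrt\lambda\,\Sigma\Phi^\T y$ and $\hat m=m/\|m\|$.

\emph{Genuine data.} Suppose there are $j$ genuine rows. Given $\Phi$ we have $m\sim\cN(0,I-\Sigma)$, and given the data we have $w:=\theta-m\sim\cN(0,\Sigma)$. The matrix $\Sigma$ is the identity on the kernel of $\Phi$. Let $b_1,\dots,b_j$ be its eigenvalues on the row space, and let $\tau_j=\EE\sum_{i\le j}(1-b_i)$. By the Sherman--Morrison formula,
\[
\tau_{j+1}-\tau_j=\EE\frac{\lambda\,\phi^\T\Sigma^2\phi}{1+\lambda\,\phi^\T\Sigma\phi}\to1-b\qquad\text{uniformly in }j\le n .
\]
Indeed the ratio is at most one, and both quadratic forms lie between a $\chi^2_{N-j}/N$ variable and $\|\phi\|^2$. Thus
\begin{equation}\label{tau}
\tau_M\sim(1-b)M,\qquad \tau_n-\tau_M\sim(1-b)k .
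\end{equation}

Now let $j\in\{M,n\}$. The gradient of $\tr\Sigma$ in $\Phi$ is $-2\lambda\Phi\Sigma^2$, of squared Frobenius norm at most $\lambda j$. The Gaussian Poincar\'e inequality gives $\Var\tr\Sigma\le\lambda j/N$. Fact 1 gives $\max_i|b_i-b|=o_P(1)$. For i.i.d.\ standard normal $g_i$ independent of $\Phi$, it follows that
\begin{equation}\label{quad}
\sum_{i\le j}b_ig_i^2=j-\tau_j+b\sum_{i\le j}(g_i^2-1)+o_P(\sqrt M).
\end{equation}
The same expansion with weights $1-b_i$ applies to $\|m\|^2$. It shows that $\|m\|-\sqrt{\tau_j}$ tends in law to $\cN(0,(1-b)/2)$. Given the data, $\hat m\cdot w$ is centered normal with variance $b+o_P(1)$. Hence
\begin{equation}\label{long}
\hat m\cdot\theta-\sqrt{\tau_j}\ \Rightarrow\ \cN(0,\sigma^2),\qquad\sigma^2:=(1+b)/2 .
\end{equation}

\emph{The statistic.} Let $e$ be the vector $\hat m$ associated with $\cD'$. Let $\mathcal V$ be its orthogonal complement in the row space of $\cD'$, and $P_{\mathcal V}$ the projection on it. If $e$ is undefined or $\dim\mathcal V\ne n-1$, set $\Lambda=\infty$. Otherwise set
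\[
\Lambda_1=\frac{\sqrt{\tau_n}-e\cdot\theta}{\sigma},\qquad
\Lambda_2=\frac{\|P_{\mathcal V}\theta\|^2-n+\tau_n}{b\sqrt{2M}},\qquad
\Lambda=\frac{\nu_1\Lambda_1+\nu_2\Lambda_2}{c_\lambda},
\]
where $\nu_1=\sqrt{\lambda/(4+2\lambda)}$ and $\nu_2=\lambda/\sqrt2$. By \eqref{clambda}, $\nu_1^2+\nu_2^2=c_\lambda^2$. By \eqref{tau},
\begin{equation}\label{shifts}
\frac{\sqrt{\tau_n}-\sqrt{\tau_M}}{\sigma}\to x\nu_1,\qquad\frac{\tau_n-\tau_M}{b\sqrt{2M}}\to x\nu_2 .
\end{equation}

If $\cD'$ is genuine, then $\|P_{\mathcal V}\theta\|^2=\sum_{i\le n}b_ig_i^2-(\hat m\cdot w)^2$, where $g$ collects the row space coordinates of $\Sigma^{-1/2}w$. The vector $g$ is standard Gaussian and independent of the data, and $\hat m\cdot w$ depends on it through a single direction. That direction contributes only $O_P(1)$ to $\|g\|^2$. By \eqref{quad} and \eqref{long}, $(\Lambda_1,\Lambda_2)\Rightarrow\cN(0,I_2)$. This is the first property.

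\emph{Simulated data.} From now on $m,\Sigma,w$ refer to $\cD_M$, while $e,\mathcal V$ refer to the output $\cD'$. We work on the event that $\Lambda$ is finite. Given $(\cD_M,\cD')$ we still have $w\sim\cN(0,\Sigma)$.

Let $d=\|e-\hat m\|$. Then $e\cdot m=\|m\|(1-d^2/2)$. Since $\Sigma\preceq I$, we also have $|(e-\hat m)\cdot w|\le d|\zeta|$ for some standard normal $\zeta$. Maximizing over $d$ gives
\begin{equation}\label{dom1}
e\cdot\theta\le\hat m\cdot\theta+\frac{\zeta^2}{2\|m\|}=\hat m\cdot\theta+o_P(1).
\end{equation}

Next choose a subspace $\mathcal W\subset\mathcal V$ of dimension $n-2$ that is orthogonal to $\Sigma\hat m$. Given $(\cD_M,\cD')$, the vector $P_{\mathcal W}w$ is independent of $\hat m\cdot\theta$, so we may condition on the latter as well. By Fact 2, $\|P_{\mathcal V}\theta\|^2\ge\|P_{\mathcal W}(m+w)\|^2$ stochastically dominates $\|P_{\mathcal W}w\|^2$. By Cauchy interlacing, the ordered eigenvalues of $\Sigma$ compressed to $\mathcal W$ dominate the $n-2$ smallest eigenvalues of $\Sigma$. These are $b_1,\dots,b_M$ and $k-2$ ones. So, with fresh standard normal $g_i$, the variable $\|P_{\mathcal V}\theta\|^2$ conditionally dominates
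\begin{equation}\label{dom2}
\sum_{i\le M}b_ig_i^2+\sum_{M<i\le n-2}g_i^2=n-\tau_M+b\sum_{i\le M}(g_i^2-1)+o_P(\sqrt M).
\end{equation}

In the definition of $\Lambda$, replace $e\cdot\theta$ by $\hat m\cdot\theta$ and $\|P_{\mathcal V}\theta\|^2$ by \eqref{dom2}. Call the result $\Lambda^*$. Its law does not depend on the kernel. By \eqref{long} and \eqref{shifts} it converges to $\cN(xc_\lambda,1)$. Since $\nu_1,\nu_2>0$, the two comparisons give $\PP(\Lambda\le t)\le\PP(\Lambda^*\le t+\eta)+o(1)$ for every $\eta>0$. This is the second property.

\subsection{Proof of Lemma \ref{lem:rigid}}
Let $\varepsilon$ be uniform on $\{\pm1\}^M$. Suppose that $\|a\|=1$ and $\|a\|_\infty\le0.9$, and put $X=|a\cdot\varepsilon|$. Then $\EE(X^2-1)^2=2(1-\sum_\mu a_\mu^4)\ge0.38$. On the other hand, $X$ has bounded moments of each order, so Cauchy--Schwarz gives
\[
\EE(X^2-1)^2\le\big(\EE(X-1)^2\big)^{1/2}\big(\EE(X+1)^2(X^2-1)^2\big)^{1/2}\le C\,(1-\EE X)^{1/2}.
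\]
Hence there is an absolute $\beta\in(0,0.05]$ such that
\begin{equation}\label{khin}
\|a\|_\infty\le0.9\|a\|\quad\Longrightarrow\quad\EE|a\cdot\varepsilon|\le(1-2\beta)\|a\| .
\end{equation}

Let $\varepsilon_1,\dots,\varepsilon_N$ be the columns of $\sqrt N\Phi$, and put
\[
F=\sup_{\|a\|=1}\Big(\frac1N\sum_i|a\cdot\varepsilon_i|-\EE|a\cdot\varepsilon|\Big).
\]
Symmetrization and the contraction principle \cite{BLM} give $\EE F\le\frac2N\EE\|\sum_i\varepsilon_i\|\le2\sqrt{M/N}$. As a function of the signs, $F$ is convex and $N^{-1/2}$-Lipschitz. The convex Poincar\'e inequality \cite{BLM} therefore gives $\Var F\le4/N$. Set $\eta=\beta/5$. If $\alpha_0$ is small enough, then with probability tending to one we have $F\le\eta$ and, by Fact 1, $\|\Phi\Phi^\T-I\|\le\eta$. We work on this event.

Let $v\in\{\pm1/\sqrt N\}^N$ satisfy $\|v-Pv\|^2<\beta$, and write $Pv=\Phi^\T a$. Then $\|Pv\|^2>1-\beta$, and $(1-\beta)/(1+\eta)\le\|a\|^2\le1/(1-\eta)$. If we had $\|a\|_\infty\le0.9\|a\|$, then \eqref{khin} would give
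\[
\|Pv\|^2=v\cdot\Phi^\T a\le\frac1N\sum_i|a\cdot\varepsilon_i|\le\frac{1-2\beta+\eta}{\sqrt{1-\eta}}\le1-\beta,
\]
a contradiction. So $\|a\|_\infty>0.9\|a\|$, and
\[
\|\Phi v\|_\infty=\|\Phi\Phi^\T a\|_\infty\ge(0.9-\eta)\|a\|\ge0.8 .
\]
In other words, up to a global sign, $v$ agrees with some row of $\Phi$ in at least $90\%$ of the coordinates. Two such vectors attached to the same row have inner product at least $0.6$ in absolute value. Distinct rows of $\Phi'$ have inner product at most $1/2$ in absolute value. So at most $M$ rows of $\Phi'$ satisfy $\|v-Pv\|^2<\beta$, which proves the lemma.

\section{Conclusion}
If the MMSE is to stay constant at all parameter values and for all priors of bounded power, the blocks of the sub-extensive interpolation can have any size $o(\sqrt M)$, and this order cannot be increased. For Gaussian matrices such a block is negligible for every bounded loss. For binary matrices at large snr and small measurement rate it is negligible for the MMSE, but not for every loss.

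We leave three questions open. The first is the limit of the Gaussian deficiency at a fixed rate $\alpha>0$, for which \eqref{exact} is only an upper bound. The second is the exact binary exponent at large snr, which Theorem \ref{thm:bin} determines up to a constant factor. The third is whether \eqref{law} holds for all matrices with i.i.d.\ isotropic rows, since both of our proofs use the product structure within a row.

\end{document}
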